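# The Price of Variable Partitioning in Greedy Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid coordinate descent (hybridCD) is a cheap substitute for greedy coordinate descent (GCD). It splits the $d$ variables into $k$ blocks, samples one coordinate from each block, and updates the best sample. We determine how close it can come to GCD when the partition is chosen optimally for the objective and then held fixed. We call the ratio of the two worst-case linear rates the *price* of partitioning. On strongly convex quadratics, the largest possible price is $1+\Theta(d^{1/k}/k)$ for all $k\le c\sqrt d$, where $c>0$ is an absolute constant. It is at most $1+3e^{-k/64}$ for $k\ge32\sqrt d$. Hence $\ln d/\ln\ln d$ blocks is a sharp threshold for matching the greedy rate on this class, with no assumption of group structure. The conclusion fails on larger classes. For least squares of arbitrary rank, the largest price is $\Theta(\log d)$ throughout $\ln d\le k\le d^{0.99}$. For smooth convex functions with a positive greedy rate, its supremum is $\lceil d/k\rceil$.

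## 1 INTRODUCTION

Coordinate descent is a standard method for learning problems with many features, and its speed depends on how coordinates are selected. Randomized coordinate descent (RCD) evaluates one partial derivative per iteration. Greedy coordinate descent (GCD) evaluates all $d$ of them and uses the largest, which can save many iterations but makes each one expensive.

Fang et al. (2021) proposed hybridCD, which applies the greedy rule to $k$ candidates, one from each block of a partition. For an $n\times d$ data matrix with Gaussian mixture columns, partitioned by cluster, they bounded its loss against GCD by a factor $O(n\log^2d)$. They also posed the choice of the best partition as a max–min problem, and suggested that strategies other than clustering could do better.

In this work, we find the limit of what a fixed partition can achieve. The table gives the supremum of the price (Definition 3.2) over three classes of objectives.

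| Objective | Number of blocks | Worst-case price |
|---|---|---|
| Strongly convex quadratic | $k\le c\sqrt d$ | $1+\Theta(d^{1/k}/k)$ |
| Strongly convex quadratic | $k\ge32\sqrt d$ | at most $1+3e^{-k/64}$ |
| Least squares, any rank | $\ln d\le k\le d^{0.99}$ | $\Theta(\log d)$ |
| Smooth convex, positive greedy rate | any $k$ | $\lceil d/k\rceil$ |

The first row is our main result. Its lower bound is a quadratic with normalized features on which every partition into $k$ blocks loses the stated factor. The matching upper bound is $1+\frac\pi2d^{1/k}/k$. For example, every ridge regression problem with a million features has a partition into at most 16 blocks whose price is below $1.24$. This partition sorts the variables by importance and puts the important ones in small blocks. It comes from a semidefinite program that is more expensive than solving the problem once, so its role is to show that the lower bound is tight.

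## 2 RELATED WORK

### 2.1 GREEDY COORDINATE DESCENT

Nesterov (2012) gave global rates for RCD. Nutini et al. (2015) showed that the rate of GCD is governed by strong convexity in the 1-norm. Cheaper selection rules have been built from inner product search (Dhillon et al., 2011; Karimireddy et al., 2019) and adaptive sampling (Stich et al., 2017; Salehi et al., 2018). These rules choose their candidates according to the iterate, and our lower bounds do not cover them.

### 2.2 RANDOM-THEN-GREEDY RULES

The closest work is Fang et al. (2021), whose bound we discuss in §4. Selecting the best member of a random subset also appears in the sampling Kaczmarz–Motzkin method (De Loera et al., 2017; Haddock and Ma, 2021) and in randomized gradient boosting. For the latter, Lu and Mazumder (2020) measure progress by a norm induced by the sampling rule, and we use the same idea. These works analyze given sampling rules, whereas we optimize over partitions.

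### 2.3 OPTIMAL FIXED SAMPLING

For linear systems, the best fixed sampling distribution solves a semidefinite program (Gower and Richtárik, 2015). Its rate constant never exceeds the greedy one (Gower et al., 2019). Reverse inequalities follow from known bounds on semidefinite relaxations: a factor $\pi/2$ in the positive definite case (Nesterov, 1998; Tropp, 2009), and a logarithmic factor in general (Nemirovski et al., 1999). We use both as tools. Neither determines the price. A partition provides at most $k$ different sampling probabilities, and comparing $k$ candidates can remove the factor $\pi/2$.

## 3 PRELIMINARIES

We consider the problem $\min_{x\in\mathbb R^d}f(x)$, where $f$ is convex, differentiable and nonconstant, and attains its minimum $f^*$.

**Assumption 3.1.** For all $x$, $j$ and $\alpha$, we have $|\nabla_jf(x+\alpha e_j)-\nabla_jf(x)|\le L|\alpha|$.

Throughout, $1\le k\le d$ and $B=\{B_i\}$ is a partition of $[d]$ into at most $k$ blocks. We write $b_j$ for the size of the block containing $j$. In each iteration, hybridCD forms a set $I$ by drawing one uniform element from each block, independently. It then sets
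$$x^{(t+1)}=x^{(t)}-\tfrac1L\nabla_jf(x^{(t)})e_j,\qquad j\in\arg\max_{l\in I}|\nabla_lf(x^{(t)})|.$$
One block gives RCD, and $d$ blocks give GCD.

**Definition 3.2.** Define the norm $N_B(z)=(\mathbb E\max_{j\in I}z_j^2)^{1/2}$ and the condition numbers
$$\kappa_B=\sup_{\nabla f(x)\ne0}\frac{2L(f(x)-f^*)}{N_B(\nabla f(x))^2},\qquad \kappa_G=\sup_{\nabla f(x)\ne0}\frac{2L(f(x)-f^*)}{\|\nabla f(x)\|_\infty^2}.$$
We call $1/\kappa_G$ the greedy rate and assume that it is positive. The *price of $k$ blocks* is $\Pi_k(f)=\min_B\kappa_B/\kappa_G$.

The price is at least 1 and does not depend on $L$. A step on coordinate $j$ decreases $f$ by at least $(\nabla_jf)^2/(2L)$. Therefore $\kappa_B\ge\kappa_G\ge1$ and
$$\mathbb E\big[f(x^{(t+1)})-f^*\mid x^{(t)}\big]\le(1-1/\kappa_B)\big(f(x^{(t)})-f^*\big).\tag{3.1}$$
This also holds for steps $1/L_j$ with coordinate constants $L_j\le L$. All our hard instances have equal coordinate constants.

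For a quadratic with Hessian $H\succ0$,
$$\kappa_B=L\max_{z\ne0}\frac{z^\top H^{-1}z}{N_B(z)^2},\qquad\kappa_G=\frac L{\mu_1},\qquad\frac1{\mu_1}:=\max_{\|z\|_\infty\le1}z^\top H^{-1}z=\max_{x\neq0}\frac{\|x\|_1^2}{x^\top Hx}.\tag{3.2}$$
Thus $1/\kappa_G$ is the rate of Nutini et al. (2015). If every $H_{jj}$ equals $L$, then $1-1/\kappa_B$ is exactly the smallest factor for which (3.1) holds.

## 4 MOTIVATION

A lower bound on $\kappa_B$ also limits the actual number of iterations. Let $T_B$ be the smallest $T$ such that $T$ iterations halve the expected optimality gap from every starting point.

**Lemma 4.1.** We have $\kappa_B/8\le T_B\le2\kappa_B$.

*Proof.* By (3.1), $\lceil\kappa_B\rceil$ iterations suffice. For the other direction, let $z=\nabla f(x^{(0)})$ and $\Delta=f(x^{(0)})-\mathbb Ef(x^{(T)})$. Write the steps as $-\alpha_te_{j_t}$. Each decreases $f$ by at least $L\alpha_t^2/2$, and $\mathbb Ez_{j_t}^2\le N_B(z)^2$ because $j_t$ is a candidate. Convexity and Cauchy–Schwarz give
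$$\Delta\le\mathbb E\sum_{t<T}\alpha_tz_{j_t}\le\sqrt{2\Delta/L}\,\sqrt T\,N_B(z).$$
So $\Delta\le2TN_B(z)^2/L$. Taking $T=T_B$ and the supremum over $x^{(0)}$ gives $\kappa_B\le8T_B$. ∎

The descent lemma of Fang et al. (2021) amounts to the inequality $N_B(z)\ge\|z\|_{B,\infty}:=\max_i\|z_{B_i}\|_2/\sqrt{|B_i|}$. They compare hybridCD with GCD through the ratio $\|\nabla f\|_{B,\infty}^2/\|\nabla f\|_\infty^2$. The gradient of a strongly convex quadratic takes every value in $\mathbb R^d$, so the infimum of this ratio is $1/\max_i|B_i|$. This comparison cannot certify a price below $d/k$. How much of that loss is unavoidable?

## 5 PROPOSED PARTITION

We obtain importance weights from the Pietsch factorization, with the constant of the little Grothendieck theorem. The following form is Theorems 2.2 and 3.1 of Tropp (2009), applied to $H^{-1/2}$.

**Fact 5.1.** For every $H\succ0$ there is a positive probability vector $p$ with $H^{-1}\preceq\frac\pi{2\mu_1}\operatorname{diag}(p)$. Equivalently,
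$$\sum_j\frac{x_j^2}{p_j}\le\frac\pi{2\mu_1}\,x^\top Hx\qquad\text{for all }x.\tag{5.1}$$

The weights solve a semidefinite feasibility problem and do not depend on the linear term of $f$. Put $\Lambda=d^{1/k}/k$. The *ladder partition* of a vector $p\ge0$ is built as follows.

- Sort the coordinates so that $p_1\ge\dots\ge p_d$.
- Let $j$ be the first unassigned coordinate. Form a block from the next $1+\lfloor\Lambda/p_j\rfloor$ coordinates, starting with $j$. If fewer remain, or if $p_j=0$, take all that remain.
- Repeat until every coordinate is assigned.

**Lemma 5.2.** If $p\ge0$ and $\sum_jp_j\le1$, then the ladder partition has at most $k$ blocks, and $(b_j-1)p_j\le\Lambda$ for all $j$.

## 6 ANALYSIS

We first bound the price of the ladder partition, and then construct instances on which no partition does substantially better. Proofs not given here are in §8.

### 6.1 CONVERGENCE

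The following inequality separates the greedy geometry from the cost of sampling. The coefficient of $\|x\|_1^2$ is exactly one, which allows the price to approach one.

**Lemma 6.1.** For every partition $B$ and all $x,z\in\mathbb R^d$,
$$\langle z,x\rangle^2\le N_B(z)^2\Big(\|x\|_1^2+\sum_j(b_j-1)x_j^2\Big).$$

**Theorem 6.2** (Upper bound). Every strongly convex quadratic $f$ on $\mathbb R^d$ satisfies
$$\Pi_k(f)\le1+\frac\pi2\cdot\frac{d^{1/k}}k.$$

*Proof.* Use the ladder partition of the weights in Fact 5.1. Given $z\ne0$, let $x=H^{-1}z$, so that $Q:=z^\top H^{-1}z=\langle z,x\rangle=x^\top Hx$. Lemmas 6.1 and 5.2, followed by (3.2) and (5.1), give
$$Q^2\le N_B(z)^2\Big(\|x\|_1^2+\Lambda\sum_j\frac{x_j^2}{p_j}\Big)\le N_B(z)^2\Big(1+\frac\pi2\Lambda\Big)\frac Q{\mu_1}.$$
Divide by $Q\,N_B(z)^2$ and maximize over $z$. ∎

### 6.2 LOWER BOUNDS

The construction has two ingredients. The first is a weight vector that no $k$ block sizes can fit.

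**Lemma 6.3.** Let $m$ be an integer and $1\le\theta\le m/k$. There is a positive probability vector $p$ on $[m]$ such that every partition of $[m]$ into at most $k$ blocks has an index $j$ with
$$b_j\ge\theta\qquad\text{and}\qquad b_jp_j\ge\frac{(m/\theta)^{1/k}}{8k}.$$

The same conclusion holds for $m$ marked coordinates in a partition of $[d]$, since restricting a partition can only shrink its blocks.

When $d^{1/k}/k$ is small, a rarely sampled coordinate is not enough to force a loss. That coordinate must be large in a direction where GCD is already at its slowest. The second ingredient is an ellipsoid with such a direction for every marked coordinate.

**Lemma 6.4.** Let $p$ be a probability vector on $[m]$ and let $R=1600^2m$. There is a matrix $U\in\mathbb R^{(m+R)\times m}$ such that:

1. $\|Uy\|_1\le1$ whenever $\|y\|_2\le1$;
2. for each $j\in[m]$, some $y$ with $\|y\|_2\le1$ has $\|Uy\|_1=1$ and $|(Uy)_j|\ge\sqrt{p_j}/4000$.

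**Theorem 6.5** (Matching lower bound). There is an absolute constant $c>0$ such that, whenever $k\le c\sqrt d$, some strongly convex quadratic $f$ on $\mathbb R^d$ with constant Hessian diagonal satisfies
$$\Pi_k(f)\ge1+c\,\frac{d^{1/k}}k.$$

The constant produced by our proof is very small, and we have not tried to optimize it.

**Corollary 6.6** (Sharp threshold). Fix $\gamma>0$ and let $k=\lceil\gamma\ln d/\ln\ln d\rceil$. As $d\to\infty$, the supremum of $\Pi_k$ over strongly convex quadratics tends to infinity if $\gamma<1$, and to one if $\gamma>1$.

*Proof.* Here $d^{1/k}/k=(\ln d)^{1/\gamma-1+o(1)}$. Apply Theorems 6.2 and 6.5. ∎

In Lemma 4.1, the slow starting point may depend on the partition. The next result shows that, below the threshold, the loss also occurs in the long-run rate from a single starting point.

**Theorem 6.7.** Let $d$ be even and $k\le d/2$. There are a strongly convex quadratic with unit Hessian diagonal and a point $x^{(0)}$ such that, with $L=1$, every partition into at most $k$ blocks gives
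$$\liminf_{t\to\infty}\frac1t\ln\mathbb E\big[f(x^{(t)})-f^*\big]\ge-\frac{128\,k}{(d/2)^{1/k}}\cdot\frac1{\kappa_G}.$$

For GCD, the corresponding exponent is at most $-1/\kappa_G$ by (3.1).

The restriction $k\le c\sqrt d$ in Theorem 6.5 is necessary up to the constant, because the price has a second transition there.

**Theorem 6.8.** If $32\sqrt d\le k\le d$, then every strongly convex quadratic $f$ on $\mathbb R^d$ satisfies $\Pi_k(f)\le1+3e^{-k/64}$.

### 6.3 BEYOND STRONGLY CONVEX QUADRATICS

If the Hessian may be singular, as it is for least squares with more features than samples, a logarithmic loss becomes unavoidable.

**Theorem 6.9.** Every objective $f(x)=\frac12\|Ax-y\|_2^2$ with $0\ne A\in\mathbb R^{n\times d}$ satisfies
$$\Pi_k(f)\le4\ln(2d)\big(1+d^{1/k}/k\big).$$
Conversely, for all $k\le d$ there is such an objective, with columns of equal norm, for which $\Pi_k(f)\ge c\ln(ed/k)$. Here $c>0$ is an absolute constant.

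The two bounds have the same order for $\ln d\le k\le d^{0.99}$. The lower bound also shows that a bounded price on all least squares problems requires $k=\Omega(d)$.

For general convex objectives, the best partition is no better in the worst case than an arbitrary balanced one.

**Proposition 6.10.** The supremum of $\Pi_k(f)$ over all functions satisfying the assumptions of §3 is $\lceil d/k\rceil$.

## 7 CONCLUSION

We have determined how far a fixed variable partition can close the gap between hybridCD and GCD. On strongly convex quadratics, slightly more than $\ln d/\ln\ln d$ blocks asymptotically attain the greedy rate, and slightly fewer can lose an unbounded factor. On rank-deficient least squares, even $d^{0.99}$ blocks can lose a logarithmic factor.

Our bounds for rank-deficient problems do not match in general outside the stated range of $k$. It also remains open whether good weights can be found at a cost below that of solving the problem. Dynamic partitions and the accelerated and proximal variants are outside the scope of our results.

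## 8 PROOFS

### Proof of Lemma 5.2

The first coordinate of a block has the largest weight in that block, so $(b_j-1)p_j\le\Lambda$.

Suppose that more than $k$ blocks are produced. For $i\le k$, let block $i$ start at $j_i$ and have size $s_i$. These blocks are not truncated, so $p_{j_i}>\Lambda/s_i$. Each of the $s_i$ indices $j_i+1,\dots,j_{i+1}$ has weight at least $p_{j_{i+1}}$. The AM–GM inequality now gives
$$1\ge p_1+\sum_{i=1}^{k-1}s_ip_{j_{i+1}}>\Lambda\Big(\frac1{s_1}+\frac{s_1}{s_2}+\dots+\frac{s_{k-1}}{s_k}\Big)\ge k\Lambda s_k^{-1/k}.$$
Hence $s_k>(k\Lambda)^k=d$, a contradiction. ∎

### Proof of Lemma 6.1

Let $J_i$ be the sample from $B_i$. Put $Y=\max_i|z_{J_i}|$ and $w_j=\mathbb E(|z_j|-Y)_+$. Then $|z_j|\le\mathbb EY+w_j$, so
$$|\langle z,x\rangle|\le\|x\|_1\,\mathbb EY+\sum_i\|x_{B_i}\|_2\|w_{B_i}\|_2.\tag{8.1}$$

Fix a block $B_i$ of size $b$. Let $Y'$ be the maximum over the other blocks, with $Y'=0$ if there are none. For $j\in B_i$, put
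$$h_j=\mathbb E[Y\mid J_i=j]=\mathbb E\max(|z_j|,Y'),$$
and let $V_i=\operatorname{Var}(h_{J_i})$. Since $h_j$ is a nondecreasing function of $|z_j|$, all $j,l\in B_i$ satisfy
$$\mathbb E\big[(|z_j|-Y)_+\mid J_i=l\big]=\mathbb E\max(|z_j|,|z_l|,Y')-h_l=(h_j-h_l)_+.$$
Thus $w_j=\frac1b\sum_{l\in B_i}(h_j-h_l)_+$. At most $b-1$ terms are nonzero, so Cauchy–Schwarz gives
$$\|w_{B_i}\|_2^2\le\frac{b-1}{b^2}\sum_{j,l\in B_i}(h_j-h_l)_+^2=(b-1)V_i.$$

By independence, the variables $h_{J_i}-\mathbb EY$ are projections of $Y-\mathbb EY$ onto mutually orthogonal subspaces. This gives the standard Hájek projection inequality $\sum_iV_i\le\operatorname{Var}Y$. Applying Cauchy–Schwarz to (8.1), we obtain
$$\langle z,x\rangle^2\le\Big(\|x\|_1^2+\sum_i(|B_i|-1)\|x_{B_i}\|_2^2\Big)\big((\mathbb EY)^2+\operatorname{Var}Y\big).$$
The last factor equals $N_B(z)^2$. ∎

### Proof of Lemma 6.3

Put $q=(m/\theta)^{1/k}$. If $q\le2$, take $p$ uniform and $j$ in a largest block. Then $b_j\ge m/k\ge\theta$ and $b_jp_j\ge1/k\ge q/(8k)$.

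Suppose $q>2$. For $0\le l\le k$, let $\theta_l=\theta q^l$, so that $\theta_k=m$. Let $p$ be the average of the $k+1$ uniform distributions on $\{1,\dots,\lceil\theta_l\rceil\}$.

Given a partition, list its block sizes as $s_1\le\dots\le s_k$, adding zeros if necessary. Put $S_l=s_1+\dots+s_l$. Since $S_0<\theta_0$ and $S_k=\theta_k$, there is an $l\ge1$ with $S_{l-1}<\theta_{l-1}$ and $S_l\ge\theta_l$. Hence $s_l>\theta_l-\theta_{l-1}>\theta_l/2\ge\theta$.

Some $j\le\lceil\theta_{l-1}\rceil$ lies outside the $l-1$ smallest blocks. This index satisfies
$$b_j\ge s_l\ge\frac{\theta_l}2,\qquad p_j\ge\frac1{(k+1)\lceil\theta_{l-1}\rceil}\ge\frac1{4k\theta_{l-1}}.$$
Therefore $b_jp_j\ge q/(8k)$. ∎

### A lemma on sign vectors

**Lemma 8.1.** Let $\phi:\mathbb R\to\mathbb R$ be 1-Lipschitz with $\phi(0)=0$. Let $\xi$ be uniform on $\{\pm1\}^m$ and let $g$ be standard normal.

(a) For every $R\ge1$, there are $\xi_1,\dots,\xi_R\in\{\pm1\}^m$ such that
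$$\Big|\frac1R\sum_i\phi(\langle\xi_i,y\rangle)-\mathbb E\phi(\langle\xi,y\rangle)\Big|\le4\sqrt{m/R}\qquad\text{for all }\|y\|_2\le1.$$

(b) For every $y$, we have $|\mathbb E\phi(\langle\xi,y\rangle)-\mathbb E\phi(\|y\|_2g)|\le\|y\|_\infty$.

*Proof.* For (a), draw the $\xi_i$ independently. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) each cost a factor two. They bound the expected supremum of the deviation by $\frac4R\mathbb E\|\sum_i\xi_i\|_2\le4\sqrt{m/R}$.

For (b), we use the following result of Goldstein (2010). If independent centered variables $X_i$ have total variance one, then their sum is within 1-Wasserstein distance $\sum_i\mathbb E|X_i|^3$ of $g$. After rescaling, the difference in (b) is at most $\sum_i|y_i|^3/\|y\|_2^2\le\|y\|_\infty$. ∎

### Proof of Lemma 6.4

Let $\eta=4\sqrt{m/R}=1/400$. Apply Lemma 8.1 with $\phi(u)=|u|$, and let $\Phi$ have rows $\xi_i^\top/R$. Then $\|\Phi e_j\|_1=1$ for every $j$, and
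$$\|\Phi y\|_1\le\min\big\{\|y\|_2,\ \sqrt{2/\pi}+\|y\|_\infty\big\}+\eta\qquad\text{for }\|y\|_2\le1.\tag{8.2}$$

For $\delta\in[0,1]^m$, define
$$U_\delta=\begin{pmatrix}\eta\operatorname{diag}(\sqrt p)\\ \Phi\operatorname{diag}(\delta)\end{pmatrix},\qquad F_j(\delta)=\max\big\{\|U_\delta y\|_1:\ \|y\|_2\le1,\ |y_j|\ge\tfrac1{10}\big\}.$$
Each $F_j$ is continuous. By Cauchy–Schwarz, the first $m$ rows contribute at most $\eta$ to $\|U_\delta y\|_1$ when $\|y\|_2\le1$.

If $\delta_j=1$, the choice $y=e_j$ gives $F_j(\delta)\ge1$. If $\delta_j=0$, every admissible $y$ has $\|\operatorname{diag}(\delta)y\|_2\le\sqrt{0.99}$. In that case (8.2) gives $F_j(\delta)\le\sqrt{0.99}+2\eta<1$.

The Poincaré–Miranda theorem (Miranda, 1940) states that a continuous map $[0,1]^m\to\mathbb R^m$ has a zero if, for each $j$, its $j$th component is nonpositive on the face $\delta_j=0$ and nonnegative on the face $\delta_j=1$. Hence there is a $\delta$ with $F_j(\delta)=1$ for all $j$. Set $U=U_\delta$.

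Let $\|y\|_2\le1$. If some $|y_j|\ge1/10$, then $\|Uy\|_1\le F_j(\delta)=1$. Otherwise (8.2) gives $\|Uy\|_1\le\sqrt{2/\pi}+0.1+2\eta<1$. This proves property 1. A maximizer in the definition of $F_j(\delta)$ has $\|Uy\|_1=1$ and $|(Uy)_j|\ge\eta\sqrt{p_j}/10$, which proves property 2. ∎

### Proof of Theorem 6.5

Set
$$\beta=\frac1{8000},\qquad m=\Big\lfloor\frac d{2(1+1600^2)}\Big\rfloor,\qquad\theta=\frac{32k}{\beta^2},\qquad q=(m/\theta)^{1/k}.$$
If $c$ is small enough, then $1\le k\le c\sqrt d$ implies $m=\Theta(d)$ and $\theta\le m/k$. In particular $q\ge1$. Since $k^{1/k}\le2$, we also have $q\ge c_1d^{1/k}$ for an absolute constant $c_1>0$.

Take $p$ from Lemma 6.3 and $U$ from Lemma 6.4. Define
$$\bar U=\frac12\begin{pmatrix}U\\U\\0\end{pmatrix}\in\mathbb R^{d\times m},\qquad M=\bar U\bar U^\top.$$
We first prove the bound with $M$ in place of $H^{-1}$, and then approximate $M$ by inverse Hessians.

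*Step 1: every partition loses on $M$.* By Lemma 6.4,
$$\max_{\|z\|_\infty\le1}z^\top Mz=\max_{\|y\|_2\le1}\|\bar Uy\|_1^2=1.$$
Fix a partition. Applying Lemma 6.3 to the first $m$ coordinates gives an index $j$. Write $b=b_j$ and $h=\beta\sqrt{p_j}$. Then
$$bh^2\ge\frac{\beta^2q}{8k},\qquad(bh)^2\ge\theta\cdot\frac{\beta^2}{8k}=4.$$

Lemma 6.4 provides $x=\bar Uy$ with $\|y\|_2\le1$, $\|x\|_1=1$ and $|x_j|\ge h$. Put $\lambda=h(b-1)/(1-h)$, which is at least one because $bh\ge1$. Let $z_j=\lambda\operatorname{sign}(x_j)$, and let $z_l=\operatorname{sign}(x_l)$ for $l\ne j$. Coordinate $j$ is sampled with probability $1/b$, so
$$z^\top Mz\ge\langle z,x\rangle^2\ge(1-h+\lambda h)^2,\qquad N_B(z)^2\le1-\frac1b+\frac{\lambda^2}b.$$
Substituting $\lambda$ and using $bh\ge2$, we get
$$\frac{z^\top Mz}{N_B(z)^2}\ge1+\frac{(bh-1)^2}{b-1}\ge1+\frac{bh^2}4\ge1+\frac{\beta^2c_1}{32}\cdot\frac{d^{1/k}}k.\tag{8.3}$$

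*Step 2: a Hessian with constant diagonal.* For $\epsilon>0$, let $G=(UU^\top+\epsilon I)^{-1}$. For $L>\max_jG_{jj}$, let $D=\operatorname{diag}(L-G_{jj})$ and
$$H=\begin{pmatrix}G+D&G-D\\G-D&G+D\end{pmatrix}\oplus LI\in\mathbb R^{d\times d}.$$
The first summand has the quadratic form $(u+v)^\top G(u+v)+(u-v)^\top D(u-v)$. Thus $H\succ0$, and every diagonal entry equals $L$. Moreover,
$$H^{-1}=\frac14\begin{pmatrix}G^{-1}+D^{-1}&G^{-1}-D^{-1}\\G^{-1}-D^{-1}&G^{-1}+D^{-1}\end{pmatrix}\oplus\frac1LI.$$
This matrix tends to $M$ when first $L\to\infty$ and then $\epsilon\to0$.

There are finitely many partitions, and each $N_B$ is a norm. The price given by (3.2), viewed as a function of $H^{-1}$, is therefore continuous at every nonzero positive semidefinite matrix. For suitable $\epsilon$ and $L$, the function $f(x)=\frac12x^\top Hx$ retains at least half of the excess over one in (8.3). ∎

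### Proof of Theorem 6.7

Let $m=d/2$ and take $p$ from Lemma 6.3 with $\theta=1$. Put $\delta=\frac12\min_ip_i$ and $\rho_i=1-\delta/p_i\in[\frac12,1)$. Define
$$f(u,v)=\frac12\sum_{i=1}^m\big(u_i^2-2\rho_iu_iv_i+v_i^2\big),$$
and start from the all-ones vector. Then $f^*=0$, and (3.2) gives $\kappa_G=\sum_i2/(1-\rho_i)=2/\delta$.

Given a partition, apply Lemma 6.3 to $u_1,\dots,u_m$. Some $u_i$ lies in a block of size $b$ with $bp_i\ge m^{1/k}/(8k)$. Write $\rho=\rho_i$.

The updates of this pair are $u_i\leftarrow\rho v_i$ and $v_i\leftarrow\rho u_i$. Let $n_t$ count the updates of $u_i$ in the first $t$ iterations. By induction, $u_i^{(t)}\ge\rho^{2n_t}$ and $v_i^{(t)}\ge\rho^{2n_t+1}$. We also have $\mathbb En_t\le t/b$ and $f\ge\frac12(1-\rho^2)u_i^2$. Jensen's inequality gives
$$\mathbb Ef(x^{(t)})\ge\tfrac12(1-\rho^2)\rho^{4t/b}.$$
Finally,
$$\frac4b\ln\frac1\rho\le\frac{8(1-\rho)}b=\frac{16}{\kappa_Gbp_i}\le\frac{128k}{\kappa_Gm^{1/k}}.\qquad∎$$

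### Proof of Theorem 6.8

Take $p$ from Fact 5.1 and put $\bar p_j=\frac12(p_j+\sqrt{p_j/d})$. These weights sum to at most one. Use their ladder partition. Since $d^{1/k}\le2$, Lemma 5.2 gives $1/b_j\ge k\bar p_j/4$ whenever $b_j\ge2$.

Let $x^\top Hx=\mu_1$. We claim that every $S\subseteq[d]$ satisfies
$$\Pr(I\cap S\ne\emptyset)\ge(1-e^{-k/64})\|x_S\|_1.\tag{8.4}$$
Put $u=2(\sum_{j\in S}p_j)^{1/2}$. By (3.2), (5.1) and Cauchy–Schwarz, $\|x_S\|_1\le\min\{1,u\}$. If $S$ contains a singleton block, the probability in (8.4) is one. Otherwise, $k\ge32\sqrt d$ gives
$$\sum_{j\in S}\frac1{b_j}\ge\frac k8\Big(\frac{u^2}4+\frac u{2\sqrt d}\Big)\ge\frac{ku^2}{32}+2u.$$
By independence across blocks, the probability is at least $1-\exp(-\sum_{j\in S}1/b_j)$. For $u\le3/4$, this is at least $1-e^{-2u}\ge u$. For $u>3/4$, it is at least $1-e^{-k/64}$. This proves (8.4).

Now let $z=Hx$, apply (8.4) to $S=\{j:|z_j|>s\}$, and integrate over $s\ge0$:
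$$N_B(z)\ge\mathbb E\max_{j\in I}|z_j|\ge(1-e^{-k/64})\sum_j|x_jz_j|\ge(1-e^{-k/64})\mu_1.$$
Since $z^\top H^{-1}z=\mu_1$, and $z$ ranges over all directions, we obtain $\Pi_k(f)\le(1-e^{-k/64})^{-2}$. The hypothesis forces $k\ge1024$, so this is at most $1+3e^{-k/64}$. ∎

### Proof of Theorem 6.9

Let $x^*$ be a minimizer and $r=A(x-x^*)$. Then $2(f(x)-f^*)=\|r\|_2^2$ and $\nabla f(x)=A^\top r$, and $r$ ranges over the column space of $A$.

*Upper bound.* We obtain weights by the randomized rounding argument of Nemirovski et al. (1999). Let $\nu=\kappa_G/L$, and let $a_j$ denote the columns of $A$. Let $\Sigma\succeq0$ have trace one and be supported on the column space. For $r\sim\mathcal N(0,\Sigma)$,
$$1=\mathbb E\|r\|_2^2\le\nu\,\mathbb E\max_j\langle a_j,r\rangle^2\le4\nu\ln(2d)\max_ja_j^\top\Sigma a_j.$$
The last step follows from Jensen's inequality and $\mathbb Ee^{g^2/4}=\sqrt2$. By the minimax theorem, there is a probability vector $p$ such that every $r$ in the column space, with $z=A^\top r$, satisfies
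$$W:=\sum_jp_jz_j^2\ge\frac{\|r\|_2^2}{4\nu\ln(2d)}.$$
Use the ladder partition of $p$, and apply Lemma 6.1 to $z$ and the vector $(p_jz_j)_j$. Since $(\sum_jp_j|z_j|)^2\le W$, this gives $W^2\le N_B(z)^2(W+\Lambda W)$. Hence $\kappa_B\le4\ln(2d)(1+\Lambda)\kappa_G$.

*Lower bound.* Fix $\tau\ge1$ and let $\phi(u)=(|u|-\tau)_+$. Then $\beta:=\mathbb E\phi(g)\ge\Pr(|g|\ge\tau+1)\ge e^{-C_0\tau^2}$ for an absolute constant $C_0$. Put
$$\alpha=\lceil3\tau/\beta\rceil,\qquad m=k\alpha^2,\qquad R=m\lceil12/\beta\rceil^2.$$
Let $\mathcal V$ be the list consisting of $\alpha e_1,\dots,\alpha e_m$ and the $R$ sign vectors from Lemma 8.1(a).

Every unit vector $r\in\mathbb R^m$ satisfies $\max_{v\in\mathcal V}|\langle v,r\rangle|\ge\tau$. If $\|r\|_\infty\ge\beta/3$, one of the vectors $\alpha e_i$ attains this. Otherwise Lemma 8.1 gives $\frac1R\sum_i\phi(\langle\xi_i,r\rangle)\ge\beta/3>0$, so a sign vector attains it.

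Let $L=m+\tau^2$. For each $v\in\mathcal V$, give $A$ the two columns $(\pm v,\sqrt{L-\|v\|_2^2})$. Every column has squared norm $L$, and its last entry is at least $\tau$. Hence
$$\|A^\top(r,s)\|_\infty\ge\tau\|r\|_2+\tau|s|\qquad\text{for all }(r,s)\in\mathbb R^{m+1}.$$
It follows that $A$ has rank $m+1$ and that $\kappa_G\le L/\tau^2$.

The number of columns is $2(m+R)\le ke^{C\tau^2}$ for an absolute constant $C$. If $\ln(d/k)<C$, the theorem follows from $\Pi_k\ge1$. Otherwise take $\tau^2=\ln(d/k)/C$, and repeat a column coming from a sign vector until there are $d$ columns.

Every partition has $\sum_j1/b_j\le k$. So for some $i$, the two columns coming from $\alpha e_i$ have total sampling probability at most $k/m=\alpha^{-2}$. At the residual $(e_i,0)$, their partial derivatives have magnitude $\alpha$, and all others have magnitude at most one. Thus $N_B^2\le2$ at this residual, and $\kappa_B\ge L/2$. We conclude that $\Pi_k(f)\ge\tau^2/2\ge c\ln(ed/k)$. ∎

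### Proof of Proposition 6.10

A partition with blocks of size at most $\lceil d/k\rceil$ satisfies $N_B(z)^2\ge\|z\|_\infty^2/\lceil d/k\rceil$. This gives the upper bound.

For the lower bound, let $K>0$ and let $f$ be the convex conjugate of
$$h(z)=\tfrac12\|z\|_2^2+\tfrac K2\|z\|_\infty^2.$$
Since $h$ is finite and 1-strongly convex, $\nabla f$ is 1-Lipschitz and takes every value in $\mathbb R^d$. If $z=\nabla f(x)$, then $x\in\partial h(z)$, and homogeneity gives $\langle x,z\rangle=2h(z)$. Therefore $f(x)=h(z)$, and the minimum of $f$ is zero.

With $L=1$, we get $\kappa_G=d+K$. Taking $z=e_j$ with $j$ in a largest block gives $\kappa_B\ge(1+K)\lceil d/k\rceil$. Letting $K\to\infty$ completes the proof. ∎
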